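# Loss Minimization in Moderately Loaded Radial Networks: Propagated Voltage Bounds Make the Convex Relaxation Exact Unless Upper and Lower Bounds Both Bind

Claude

*Autonomous unpublished manuscript*

**Abstract**—The second-order cone relaxation of loss minimization in radial networks can fail when voltage upper bounds bind, and the usual remedy discards feasible operating points. We show how to avoid this. One load flow per bus propagates the upper bounds from the leaves towards the substation without changing the feasible set. For box-constrained injections, the relaxation with the propagated bounds is exact whenever an explicit loading index is below 1 and the optimum does not meet an upper and a lower voltage bound at once. Reverse flows are allowed, and upper bounds may bind at any buses. Neither restriction can be dropped. For every $\varepsilon>0$, the problem is NP-hard with index below $1+\varepsilon$ even if no lower bound can bind, and it is NP-hard with index below $\varepsilon$ if bounds of both kinds can bind.

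## I. INTRODUCTION

The branch flow model of Baran and Wu [1] describes a radial network by linear equations and one quadratic equation per line. Relaxing the quadratic equations turns optimal power flow (OPF) into a second-order cone (SOC) program [2], [3]. The relaxation is called exact if its optimal solutions satisfy the original equations, in which case they are globally optimal.

The classical conditions for exactness are surveyed in [4]. Some remove bounds on the injections [3], [5], [6]. Gan, Li, Topcu and Low [7] keep those bounds and remove the voltage upper bounds instead. They prove exactness for loss minimization under conditions on the flow directions and the ratios $r/x$, and for all injections when $r/x$ is uniform. Overvoltage, however, is a main concern on feeders with distributed generation. When an upper bound binds, the relaxation can lower the voltage with a current that does not exist; see [8] for a critique.

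The standard response is to change the problem. In [9] the upper bounds are imposed on a linear overestimate of the voltage, and the relaxation of this smaller problem is shown to be exact. The approach is extended to line shunts and current limits in [10], and its conditions are weakened in [11]. The smaller problem can exclude the true optimum, and it can be infeasible when the original is feasible. A different recent approach [12] combines the two classical arguments region by region, using controllable interface injections and further conditions on the operating limits.

In this paper we keep the original problem and the original relaxation, and change only the numerical values of the upper bounds. A bound at one bus implies a bound at its parent, because the buses downstream can absorb only so much power. We compute these implied bounds recursively, define a loading index $\Theta$ from the problem data, and prove the following for box-constrained injections.

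1. If $\Theta<1$, any local optimum at which upper and lower voltage bounds do not both bind is the unique global optimum, and the unique solution of the relaxation with the propagated bounds. No flow direction, ordering of $r/x$, or feasibility margin is assumed, and the binding buses need not be controllable.
2. If bounds of both kinds can bind, feasibility is NP-hard at arbitrarily small $\Theta$, even for uniform $r/x$.
3. The constant 1 is optimal. Loss minimization is NP-hard for $\Theta<1+\varepsilon$, even for uniform $r/x$ and with no binding lower bound.

Several ingredients come from earlier work. Bound tightening is an established way to reduce relaxation gaps [13], [14], though we know of no earlier proof that it yields exactness with binding upper bounds. Proving exactness through positive line multipliers follows [7]. Contraction estimates related to ours appear in [10], and [12] studies the monotone response of subtrees and multiplier tests at local optima. The new step is to move the multipliers of the voltage bounds up the tree until marginal losses control them. Our reductions encode a number problem on a star, as does the hardness proof of [15], which fixes the voltage magnitudes.

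Section II states the model, Section III gives the results, and Section IV works through an example. The supporting lemmas are in the appendix.

## II. PROBLEM FORMULATION

### A. Branch flow model

The network is a tree on buses $0,1,\dots,n$, rooted at the substation $0$. Bus $j\ge1$ has parent $j^-$, and line $j$ joins $j^-$ to $j$. We write $k\preceq j$ if line $k$ lies on the path from $0$ to $j$, and $k\prec j$ if also $k\ne j$. Let $T_j:=\{k:k\succeq j\}$ and $T_0:=\{1,\dots,n\}$. A *feeder* is a set $T_j$ with $j^-=0$.

Complex numbers are also viewed as vectors in $\mathbb R^2$. Inequalities and maxima between them are componentwise.

TABLE I: Notations.

| Symbol | Meaning |
|---|---|
| $v_j$ | squared voltage magnitude; $v_0$ is given |
| $s_j=p_j+\mathbf iq_j$ | consumption minus generation at bus $j$ |
| $z_j=r_j+\mathbf ix_j$ | impedance of line $j$, with $r_j,x_j>0$ |
| $\ell_j$ | squared current magnitude on line $j$ |
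| $S_j$ | complex power arriving at bus $j$ over line $j$ |
| $a^*$, $a\cdot b$ | complex conjugate, and $\mathrm{Re}(a^*b)$ |
| $[a]$ | $\lvert\mathrm{Re}\,a\rvert+\mathbf i\lvert\mathrm{Im}\,a\rvert$ |

For $j=1,\dots,n$, the branch flow equations are

$$S_j=\sum_{k\succeq j}s_k+\sum_{k\succ j}z_k\ell_k,\tag{1}$$

$$v_{j^-}=v_j+2z_j\cdot S_j+|z_j|^2\ell_j,\tag{2}$$

$$\ell_j=|S_j|^2/v_j.\tag{3}$$

On a tree, their solutions with $v>0$ correspond one to one to AC power flows with nonzero voltage phasors $V_j$, where $V_0=\sqrt{v_0}$ and $|V_j|^2=v_j$ [5]. By (1) and (2), $S$ and $v$ are affine functions of $(s,\ell)$.

### B. Optimal power flow

The operating constraints are

$$\underline s_j\le s_j\le\overline s_j,\tag{4}$$

$$\underline v_j\le v_j\le\overline v_j,\tag{5}$$

with finite bounds and $0<\underline v_j<\overline v_j$. We call (4) *the box*. A coordinate $p_j$ or $q_j$ is *adjustable* if its two bounds differ.

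**LMP:**
$$\min_{s,\ell,S,v}\ \sum_jr_j\ell_j+f(s)\quad\text{s.t. (1)–(5).}$$

The cost $f$ is convex and continuously differentiable. For $f=0$, LMP is the loss minimization problem of [7] with the voltage upper bounds restored. As in [7], there are no line shunts or current limits.

Let $c_p,c_q\ge0$ be upper bounds over the box on $\partial f/\partial p_j$ and $\partial f/\partial q_j$, for the adjustable coordinates. If $f$ is nonincreasing, as for loss minimization or for a negative utility of consumption, we take $c_p=c_q=0$.

## III. SECOND-ORDER CONE RELAXATION

The standard relaxation, **RLMP**, replaces (3) by

$$\ell_j\ge|S_j|^2/v_j.\tag{6}$$

### A. Propagated bounds

Starting at the leaves, define

$$\overline S_j:=\max\Big\{\Big[\sum_{k\succeq j}\underline s_k\Big],\Big[\sum_{k\succeq j}\overline s_k\Big]\Big\}+\sum_{k\succ j}z_k\overline\ell_k,\qquad\overline\ell_j:=\frac{|\overline S_j|^2}{\underline v_j}.\tag{7}$$

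By induction, every feasible point of LMP satisfies $[S_j]\le\overline S_j$ and $0\le\ell_j\le\overline\ell_j$. It therefore also satisfies

$$|v_j-v_{j^-}|\le\Delta_j:=2z_j\cdot\overline S_j+|z_j|^2\overline\ell_j.$$

Put

$$g_j:=\sum_{k\succeq j}\frac{r_k\overline\ell_k}{\underline v_k},\qquad\eta=\eta_p+\mathbf i\eta_q:=\max_m\ 2\sum_{j\preceq m}\Big(\frac{r_j\overline S_j}{\underline v_j}+g_jz_j\Big).\tag{8}$$

To first order, $\eta_p$ and $\eta_q$ bound the marginal loss caused by real and reactive load. With $\kappa:=\max_jx_j/r_j$ and $\rho:=\max_jr_j/x_j$, let

$$A:=\eta_p+\kappa\eta_q,\qquad B_p:=(1+\kappa^2)(\eta_p+c_p),\qquad B_q:=(\rho+\kappa)(\eta_q+c_q).$$

We use two loading conditions. The second is for Volt/VAR control.

- **L1:** $\Theta:=2A+\max\{B_p,B_q\}<1$.
- **L2:** all $p_j$ are fixed, and $2A+B_q<1$.

Both can be checked in $O(n)$ arithmetic operations. Neither involves $v_0$ or $\overline v$.

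Fix a bus $j\ge1$, a number $u\in\mathbb R$, and $s$ in the box. Set $v_j=u$, and solve (1) on $T_j$, (2) on $T_j\setminus\{j\}$, and

$$\ell_k=\frac{|S_k|^2}{\max\{v_k,\underline v_k\}},\qquad k\in T_j.\tag{9}$$

This is a load flow on the subtree. The maximum in (9) serves only to make it solvable for every $u$. Define

$$F_j(u,s):=u+2z_j\cdot S_j+|z_j|^2\ell_j,$$

the parent voltage that produces $v_j=u$. The *propagated bounds* are computed from the leaves upward:

$$w_j:=\min\Big\{\overline v_j,\ \min_{k:\,k^-=j}F_k(w_k,\overline s)\Big\},\qquad j=1,\dots,n.\tag{10}$$

**Lemma 1:** *Assume L1 or L2.*

- *(a) The system defining $F_j$ has a unique solution. Iterating (9) from $\ell=0$ converges to it with ratio $A<1/2$.*
- *(b) $F_j$ is strictly increasing in $u$ and nondecreasing in $s$ on the box.*
- *(c) Every solution of (1)–(4) with $v\ge\underline v$ satisfies $v_{j^-}=F_j(v_j,s)$. Every feasible point of LMP satisfies $v\le w$.*

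Hence replacing $\overline v$ by $w$ does not change LMP, and the following convex problem is a relaxation of it.

**PLMP:**
$$\min_{s,\ell,S,v}\ \sum_jr_j\ell_j+f(s)\quad\text{s.t. (1), (2), (4), (6), and }\ \underline v\le v\le w.$$

### B. Exactness

**Theorem 1:** *A local optimum $y^\circ=(s^\circ,\ell^\circ,S^\circ,v^\circ)$ of LMP is the unique optimal solution of both LMP and PLMP in each of the following cases:*

- *(a) L1 holds, and no lower bound in (5) binds at $y^\circ$;*
- *(b) L2 holds, and no lower bound in (5) binds at $y^\circ$;*
- *(c) L1 holds, and no upper bound in (5) binds at $y^\circ$.*

Cases (a) and (b) are the main result. Case (c) is close to the results of [7], [9], and is included so that one condition covers both sides of the voltage band.

Propagation helps for the following reason. RLMP creates a fictitious current when the multiplier of an upper bound is large. At moderate loading, a large multiplier is needed only if every device downstream already consumes as much as it can. The propagated bound at the parent then binds too, and can take over the multiplier. The transfer continues until some downstream device no longer strictly prefers maximum consumption. The marginal loss at that device then limits the price of voltage.

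The hypothesis on binding bounds can be verified in advance.

**Corollary 1:** *A feasible LMP has the same unique optimal solution as PLMP in each of the following cases:*

- *(a) L1 or L2 holds, and (1)–(3) with $s=\overline s$ have a solution with $v_j>\underline v_j$ for all $j$;*
- *(b) L1 holds, and for all buses $j,k\ge1$ the sum of $\Delta_h$ over the lines $h$ between them is less than $\overline v_j-\underline v_k$.*

*Proof:* The feasible set is compact, so an optimum exists. In case (a), let $v'$ be the voltages at $\overline s$. If a feasible point had $v_j<v'_j$, Lemma 1 would give $v_{j^-}<v'_{j^-}$, and eventually $v_0<v_0$. So no lower bound binds. In case (b), no feasible point has both $v_j=\overline v_j$ and $v_k=\underline v_k$. Theorem 1 applies in either case. $\square$

**Corollary 2:** *Under the hypotheses of Theorem 1, RLMP becomes exact when each $\overline v_j$ is replaced by the maximum of $v_j$ over the feasible set of LMP.*

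*Proof:* The resulting feasible set lies between those of LMP and PLMP. $\square$

Under these hypotheses, then, RLMP can fail only because some upper bound is not attained by any feasible point.

*Proof of Theorem 1:* Regard $S$ and $v$ as affine functions of $(s,\ell)$, and let

$$\mathcal L(s,\ell):=\sum_jr_j\ell_j+f(s)+\sum_j\lambda_j\Big(\frac{|S_j|^2}{v_j}-\ell_j\Big)+\sum_j\nu_j(v_j-v_j^\circ).\tag{11}$$

Lemmas 4 and 5 in the appendix provide multipliers with three properties:

- $\lambda_j>0$ for all $j$;
- $\nu_j>0$ only if $v_j^\circ=w_j$, and $\nu_j<0$ only if $v_j^\circ=\underline v_j$;
- at $y^\circ$, $\nabla_\ell\mathcal L=0$ and $\nabla_s\mathcal L\cdot(s-s^\circ)\ge0$ for all $s$ in the box.

By the first property, $\mathcal L$ is convex on $\{v>0\}$. Every feasible point $y$ of PLMP therefore satisfies

$$\mathrm{cost}(y)\ge\mathcal L(y)\ge\mathcal L(y^\circ)=\mathrm{cost}(y^\circ),$$

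and the first inequality is strict unless $y$ satisfies (3). By Lemma 1, $y^\circ$ is feasible for PLMP. So it is optimal, and every optimal solution of PLMP satisfies (3).

Uniqueness follows by a standard argument (cf. [9, Theorem 3]). The segment between two optimal solutions consists of optimal solutions, so each $|S_j|^2/v_j$ is affine along it. This forces $S_j/v_j$ to be constant on the segment. By (2) and (3),

$$v_{j^-}/v_j=|1+z_j^*S_j/v_j|^2.$$

Since $v_0$ is fixed, the two solutions have the same $v$, and hence the same $S$, $\ell$ and $s$. As PLMP is a relaxation of LMP, $y^\circ$ is also the only optimal solution of LMP. $\square$

### C. Limits of exactness

**Theorem 2:** *Fix $\varepsilon>0$. The following problems are NP-hard on networks with rational data in which all lines have the same ratio $r/x$.*

- *(a) Decide whether LMP is feasible, when $f=0$, all $p_j$ are fixed, all buses have the same voltage bounds, and $\Theta<\varepsilon$.*
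- *(b) Decide whether the optimal value of LMP is at most a given number, when $f=0$, all $p_j$ are fixed, no lower voltage bound binds at any feasible point, and $\Theta<1+\varepsilon$.*
- *(c) Decide the question in (b) when $f=(1+\kappa^2)^{-1}\sum_jp_j$, no lower voltage bound binds at any feasible point, and $|\eta|<\varepsilon$.*

*Each class also contains an instance with two optimal solutions whose midpoint violates (3).*

The proof, by reduction from Partition, is in the appendix. It gives hardness in the weak sense. The last assertion shows, with no complexity assumption, that no convex program in these variables has the same optimal solutions as LMP throughout any of the three classes.

By part (a), light loading cannot replace the hypothesis on binding bounds. By part (b), the constant 1 cannot be increased in L1 or L2, although individual instances above the threshold may have exact relaxations.

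Part (c) concerns a price on curtailed generation. At light enough loading, L1 allows any price $c_p<1/(1+\kappa^2)$ relative to the price of losses, and hardness appears at that value. In particular, Theorem 1 does not cover export maximization with curtailable generation, for which $c_p=1$.

## IV. CASE STUDY

We first indicate the range of L2. Let $f=0$, and let every line have $x/r\in[1/2,2]$. Then L2 follows from $2\eta_p+8\eta_q<1$, which holds for $\eta_p\le0.2$ and $\eta_q\le0.07$. With $\underline v_j=0.9$ this allows, to first order, real power flows in either direction that by themselves would move the voltage magnitude by about 9%. The number of buses plays no role.

A small example separates the formulations. Take the line $0$–$1$–$2$ with $f=0$, $v_0=1.06$, voltage bounds $[0.9,1.1]$, and

$$z_1=0.005(1+\mathbf i),\quad z_2=1+\mathbf i,\quad p_1=0,\quad q_1\in[0,2],\quad s_2=-0.03.$$

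Bus 2 is an uncontrolled generator on a weak lateral, and bus 1 can absorb reactive power. Here $\Theta\approx0.33$, and Corollary 1(a) applies. Propagation gives $w_2=1.1$ and

$$w_1=1.1-0.06+2(0.03)^2/1.1\approx1.0416.$$

- **PLMP** returns the global optimum. It has $v_1=w_1$, $v_2=1.1$, $q_1\approx1.848$, and loss approximately $0.0172$.
- **RLMP** is not exact. The point $q_1=0$, $\ell_1=0.001$, $\ell_2=0.011$ is feasible for it and costs only $0.011005$.
- **The modified problem of [9]** is infeasible. It requires $1.06-0.01(q_1-0.03)+0.06\le1.1$, that is, $q_1\ge2.03$.

## V. CONCLUSION

Binding voltage upper bounds are compatible with an exact SOC relaxation of loss minimization on radial networks. For box-constrained injections and a loading index below 1, it suffices to propagate the bounds towards the substation, provided that upper and lower bounds do not both bind at the optimum. No feasible point is lost. Raising the threshold, or letting bounds of both kinds bind, makes the problem NP-hard even for uniform $r/x$. Current limits, line shunts and unbalanced networks remain to be treated.

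## APPENDIX

Put $B:=\max\{B_p,B_q\}$ when working under L1, and $B:=B_q$ under L2. In both cases $2A+B<1$. We use the norm $\|\ell\|:=\sum_kr_k|\ell_k|$, summed over the lines under consideration. Note that $\eta\cdot z_k\le Ar_k$.

An *increment* on $T_j$ is a vector $(\delta s,\delta\ell,\delta S,\delta v)$ satisfying the linear equations (1) and (2) on $T_j$. Given an increment, define

$$D_k:=\frac{2\overline S_k\cdot[\delta S_k]+\overline\ell_k|\delta v_k|}{\underline v_k}.\tag{12}$$

On the set $[S_k]\le\overline S_k$, the right side of (9) changes by at most $D_k$ under the increment. At a feasible point of LMP, $D_k$ also bounds the absolute value of the differential of $|S_k|^2/v_k$.

**Lemma 2:** *Every increment on $T_j$, $j\ge1$, satisfies*

$$\sum_{k\in T_j}r_kD_k\le g_j|\delta v_j|+\eta\cdot\sum_{k\in T_j}\big([\delta s_k]+z_k|\delta\ell_k|\big).$$

*For $j=0$ and $\delta v_0=0$, the same holds without the first term.*

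*Proof:* Let $Y_h:=\sum_{m\succeq h}([\delta s_m]+z_m|\delta\ell_m|)$. By (1) and (2),

$$[\delta S_h]\le Y_h,\qquad|\delta v_h-\delta v_{h^-}|\le2z_h\cdot Y_h.$$

Sum the second inequality along the path from $j$ to $k$, and substitute both into (12). This gives

$$\sum_{k\in T_j}r_kD_k\le g_j|\delta v_j|+2\sum_{h\in T_j}\Big(\frac{r_h\overline S_h}{\underline v_h}+g_hz_h\Big)\cdot Y_h.$$

Now expand $Y_h$, exchange the sums, and use (8). $\square$

**Lemma 3:** *Let $j\ge1$. Suppose an increment on $T_j$ has $\delta v_j\ge0$, $\delta s\ge0$, and $|\delta\ell_k-e_k|\le D_k$ for some $e\ge0$. Assume L1, or assume L2 together with $\delta p=0$ and $e=0$. Then $\delta v_{j^-}\ge0$, with strict inequality if $\delta v_j>0$ or $\delta s\ne0$.*

*Proof:* Subtracting $e_j$ from $\delta\ell_j$, with $\delta v_j$ held fixed, changes no $D_k$ and lowers $\delta v_{j^-}$ by $|z_j|^2e_j$. So we may assume $e_j=0$.

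Let $d:=\delta\ell-e$ and $H:=\sum_{k\in T_j}(\delta s_k+z_ke_k)\ge0$. Lemma 2 gives

$$(1-A)\|d\|\le g_j\,\delta v_j+\eta\cdot H.$$

Since $z_j\cdot z_k\le(r_j+\kappa x_j)r_k$, equations (1) and (2) give

$$\delta v_{j^-}\ge\delta v_j+2z_j\cdot H-2(r_j+\kappa x_j)\|d\|.$$

The definitions imply

$$2(r_j+\kappa x_j)g_j\le A,\qquad(r_j+\kappa x_j)\eta_p\le B_pr_j,\qquad(r_j+\kappa x_j)\eta_q\le B_qx_j.$$

Under L2 we have $\mathrm{Re}\,H=0$. Hence in both cases

$$\delta v_{j^-}\ge\frac{1-2A}{1-A}\,\delta v_j+2\,\frac{1-A-B}{1-A}\,z_j\cdot H.\tag{13}$$

Both coefficients are positive. $\square$

*Proof of Lemma 1:* By (7) and induction from the leaves, every solution of the subtree system has $0\le\ell\le\overline\ell$. The right side of (9) maps this set into itself. By Lemma 2, with $\delta s=0$ and $\delta v_j=0$, it is a contraction with ratio $A$. This proves (a).

Part (b) is Lemma 3, with $e=0$, applied to the difference of two solutions.

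When $v\ge\underline v$, equations (3) and (9) agree, so $v_{j^-}=F_j(v_j,s)$. At a feasible point, $v_k\le w_k$ then implies $v_{k^-}\le F_k(w_k,\overline s)$. Induction from the leaves proves (c). $\square$

**Linearization.** Let $y^\circ$ be a local optimum covered by Theorem 1. From here through Lemma 5, only the adjustable coordinates of $s$ vary, and all quantities are evaluated at $y^\circ$.

Perturb (3) to $\ell_k=|S_k|^2/v_k+e_k$. By Lemma 2 with $j=0$, the Jacobian $M$ of $\ell\mapsto(|S_k|^2/v_k)_k$ has norm at most $A<1$. By the implicit function theorem, $\ell$, $v$ and

$$J:=\sum_kr_k\ell_k+f(s)$$

are continuously differentiable functions of $(s,e)$ near $(s^\circ,0)$. Moreover $\partial\ell/\partial e=(I-M)^{-1}$ is invertible. Gradients of $J$ and $v_j$ below refer to these functions.

By Lemma 2 again, the linearized equations on $T_j$ have a unique solution for any prescribed $\delta v_j$, $\delta s$ and $e$. Hence

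$$\delta v_{j^-}=\alpha_j\,\delta v_j+\beta_j\cdot\delta s+\beta_j'\cdot e,$$

where the vectors $\beta_j$ and $\beta'_j$ vanish outside $T_j$. Lemma 3 shows that $\alpha_j>0$, that $\beta_j$ is positive on every adjustable coordinate in $T_j$, and that $\beta_j'\ge0$ under L1. Thus

$$\nabla_sv_{j^-}=\alpha_j\nabla_sv_j+\beta_j,\qquad\nabla_ev_{j^-}=\alpha_j\nabla_ev_j+\beta_j'.\tag{14}$$

Since $v_0$ is constant, induction from the root gives two facts:

- $\nabla_sv_j$ is negative on every adjustable coordinate of the feeder containing $j$, and zero elsewhere;
- under L1, $\nabla_ev_j\le0$.

For $\nu\in\mathbb R^n$, put $\xi:=\nabla_sJ+\sum_j\nu_j\nabla_sv_j$. The first-order optimality condition is

$$\xi\cdot(s-s^\circ)\ge0\quad\text{for all $s$ in the box.}\tag{15}$$

The next lemma is where the propagated bounds are used.

**Lemma 4:** *In cases (a) and (b) of Theorem 1, some $\nu\ge0$ satisfies (15) and has the following property. Whenever $\nu_j>0$, we have $v_j^\circ=w_j$, and $\xi$ is nonnegative on at least one adjustable coordinate in $T_j$.*

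*In case (c), some $\nu\le0$ satisfies (15), with $\nu_j<0$ only if $v_j^\circ=\underline v_j$.*

*Proof:* Consider cases (a) and (b). The point $s^\circ$ locally minimizes $J(s,0)$ over the box subject to $v(s,0)\le\overline v$.

*Existence of multipliers.* Call a feeder *frozen* if it contains a binding bound and $s^\circ=\overline s$ on it. Fix the coordinates of the frozen feeders and drop their voltage constraints, which depend on no other coordinates. The direction $\overline s-s^\circ$ has a negative inner product with $\nabla_sv_j$ for every remaining binding bus $j$. This is the Mangasarian–Fromovitz condition relative to the box, so the remaining problem has Karush–Kuhn–Tucker multipliers.

In each frozen feeder, give one binding bus a multiplier so large that $\xi<0$ on all adjustable coordinates of that feeder. We obtain $\nu\ge0$ satisfying (15) and supported where $v_j^\circ=\overline v_j$. At those buses $v_j^\circ=w_j$, because $v_j^\circ\le w_j\le\overline v_j$. The same argument, with $\underline s$ in place of $\overline s$ and the signs reversed, proves case (c).

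*Moving the multipliers.* Define weights $\omega_0:=0$ and $\omega_j:=(1+\omega_{j^-})/\alpha_j>0$. Among all $\nu\ge0$ that satisfy (15) and are supported where $v_j^\circ=w_j$, choose one that minimizes $\sum_j\omega_j\nu_j$. The minimum is attained because this set is nonempty and closed and the weights are positive.

Suppose that $\nu_j>0$ and that $\xi<0$ on every adjustable coordinate in $T_j$, including the case that there is none. By (15), $s^\circ=\overline s$ on $T_j$. If $j^-\ne0$, then Lemma 1 and (10) give

$$w_{j^-}\ge v^\circ_{j^-}=F_j(w_j,\overline s)\ge w_{j^-},$$

so the propagated bound at the parent binds.

Decrease $\nu_j$ by $t\alpha_j$ and, if $j^-\ne0$, increase $\nu_{j^-}$ by $t$. By (14), $\xi$ changes by $t\beta_j$. This affects only coordinates on which $\xi<0$, so the new multipliers are admissible for small $t>0$. Their weighted sum changes by $t(\omega_{j^-}-\alpha_j\omega_j)=-t$, which contradicts minimality. $\square$

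**Lemma 5:** *Take $\nu$ from Lemma 4, and let $\lambda:=\nabla_eJ+\sum_j\nu_j\nabla_ev_j$. Then $\nabla_\ell\mathcal L=0$, $\nabla_s\mathcal L=\xi$, and $\lambda_j>0$ for all $j$.*

*Proof:* Along the solutions of the perturbed equations,

$$\mathcal L=J-\lambda\cdot e+\sum_j\nu_j(v_j-v_j^\circ).$$

The gradient of the right side in $e$ vanishes. Since $\partial\ell/\partial e$ is invertible, $\nabla_\ell\mathcal L=0$. Differentiating in $s$ then gives $\nabla_s\mathcal L=\xi$.

To write these equations out, set

$$\gamma_j:=\sum_{k\succeq j}\frac{\lambda_k\ell_k}{v_k},\qquad\Gamma_j:=\sum_{k\succeq j}\nu_k,$$

$$E_m:=2\sum_{j\preceq m}\Big(\frac{\lambda_jS_j}{v_j}+\gamma_jz_j\Big),\qquad\Psi_m:=2\sum_{j\preceq m}\Gamma_jz_j,$$

with $E_0=\Psi_0=0$. Differentiating (11), using (1) and $v_k=v_0-\sum_{j\preceq k}(2z_j\cdot S_j+|z_j|^2\ell_j)$, gives

$$\lambda_m=r_m+z_m\cdot(E_{m^-}+\gamma_mz_m)-z_m\cdot(\Psi_{m^-}+\Gamma_mz_m),\tag{16}$$

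$$\xi_m=\nabla_{s_m}f+E_m-\Psi_m,\tag{17}$$

where (17) is read on the adjustable coordinates at bus $m$.

Let $\Lambda:=\max\{1,\max_j|\lambda_j|/r_j\}$. Then $|\gamma_j|\le\Lambda g_j$, and (8) yields

$$[E_m]\le\Lambda\eta,\qquad[E_{m^-}+\gamma_mz_m]\le\Lambda\eta.$$

*Cases (a) and (b).* Here $\Gamma\ge0$. So $\Psi$ is nonnegative and nondecreasing along each path from the root, and

$$\mathrm{Re}\,\Psi_m\le\rho\,\mathrm{Im}\,\Psi_m,\qquad\mathrm{Im}\,\Psi_m\le\kappa\,\mathrm{Re}\,\Psi_m.$$

Suppose $\Psi_m\ne0$, and let $h$ be the last line on the path to $m$ with $\Gamma_h>0$. Some bus in $T_h$ has a positive multiplier. By Lemma 4, $\xi$ is nonnegative on an adjustable coordinate at some bus $k\in T_h$. We have $\Psi_m=\Psi_h\le\Psi_k$. By (17),

- if that coordinate is $q_k$, then $\mathrm{Im}\,\Psi_m\le c_q+\Lambda\eta_q$;
- if it is $p_k$, which cannot happen under L2, then $\mathrm{Re}\,\Psi_m\le c_p+\Lambda\eta_p$.

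Since $\Lambda\ge1$, it follows that for every $m$,

$$0\le z_m\cdot(\Psi_{m^-}+\Gamma_mz_m)\le r_m(\mathrm{Re}\,\Psi_m+\kappa\,\mathrm{Im}\,\Psi_m)\le\Lambda Br_m.$$

Substituting into (16) gives

$$1-\Lambda(A+B)\le\lambda_m/r_m\le1+\Lambda A.\tag{18}$$

Because $A+B<1$, the left inequality excludes $\lambda_m/r_m=-\Lambda$. Hence $\Lambda\le1+\Lambda A$, that is, $\Lambda\le1/(1-A)$. Therefore

$$\lambda_m\ge\frac{1-2A-B}{1-A}\,r_m>0.$$

*Case (c).* The derivation of (16) holds for any $\nu$. Taking $\nu=0$ shows that $\nabla_eJ$ satisfies (16) with $\Gamma=\Psi=0$. It therefore satisfies (18) and is positive. For the multipliers of Lemma 4 we have $\nu\le0$ and $\nabla_ev_j\le0$, so $\lambda\ge\nabla_eJ>0$. $\square$

**The reductions.** Partition is NP-complete [16]. We use it in the following form: given positive rationals $a_1,\dots,a_m$ with sum 1, decide whether some choice of signs gives $\sum_k\pm a_k=0$.

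Fix a rational $z=r+\mathbf ix$ with $|z|=1$ and $r,x>0$, a direction $b\in\{1,\mathbf i\}$, and rationals $u,\tau>0$. The *star* consists of $m$ leaves attached to a hub. Leaf $k$ has line impedance $z/a_k$ and load

$$a_k\big(bt_k-z\tau^2/u\big),\qquad t_k\in[-\tau,\tau].$$

These are box constraints. If $u$ and the lower voltage bounds stay away from zero, the star contributes $O(\tau)$ to $\overline S$ at the hub. Its lines contribute $O(\tau)$ to the path sums in (8) and have $\Delta_k=O(\tau)$. These estimates are uniform in $m$ and the $a_k$.

**Lemma 6:** *Let the hub have squared voltage $u$. In any solution of (1)–(4) whose leaves satisfy $v_k>\tau^2/u$, the star draws zero total power only if $t_k=\pm\tau$ for all $k$ and $\sum_ka_kt_k=0$. Conversely, if $\tau<u$, every such $t$ yields a solution with zero total draw and $v_k=|u-z^*bt_k|^2/u$.*

*Proof:* Write $\ell_k=a_k^2(\tau^2/u+d_k)$. Leaf $k$ and its line draw $a_k(bt_k+zd_k)$ from the hub. Equation (2) reads

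$$v_k=u-2(z\cdot b)t_k+\tau^2/u-d_k.$$

Given (2), equation (3) is equivalent to $u\ell_k=a_k^2|bt_k+zd_k|^2$, which rearranges to

$$d_k\,(v_k-\tau^2/u)=t_k^2-\tau^2.\tag{19}$$

Thus $d_k\le0$, with equality exactly when $t_k=\pm\tau$. The total draw is $b\sum_ka_kt_k+z\sum_ka_kd_k$. Since $b$ and $z$ are linearly independent over $\mathbb R$, it vanishes only if both sums do. For the converse, take $d_k=0$. $\square$

*Proof of Theorem 2:* In all three parts $v_0=1$, and the parameters other than the $a_k$ are rationals that depend only on $\varepsilon$.

*(a)* Fix $z$ and a small $\mu\in(0,1/3)$. Give every bus the bounds $[(1-\mu)^2,(1+\mu)^2]$. Take a line $0$–$1$–$2$ with both impedances equal to $z$ and with $s_1=s_2=0$. Attach the star to bus 2, with $b=\mathbf i$, $u=1$ and $\tau=\mu/2$. To each of buses 1 and 2 attach two further leaves, with impedance $z$ and fixed loads $z\mu(1-\mu)$ and $-z\mu(1+\mu)$.

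If such a leaf has load $zc$ and voltage magnitude $U$ in the band, its parent has voltage magnitude $U+c/U$. For both values of $c$, this expression is positive and strictly increasing on the band. It equals 1 at $U=1-\mu$ for the first load, and at $U=1+\mu$ for the second. Feasibility therefore forces $v_1=v_2=1$. The two leaves of each pair then draw $z\mu$ and $-z\mu$, which cancel.

Consequently $S_1=S_2+z\ell_2$. Equation (2) gives

$$2z\cdot S_1+\ell_1=0,\qquad2z\cdot S_2+\ell_2=0.$$

Subtracting yields $\ell_1+\ell_2=0$. So $S_2=0$, the star draws no power, and Lemma 6 gives a partition. Conversely, a partition gives a solution with all voltages in the band. Finally, $\Theta=O(\mu)$.

*(b)* Fix $\mu\in(0,1)$ with $1/(1-\mu)<1+\varepsilon$. Choose $z$ with $x$ small, which is possible because rational points are dense on the unit circle. Put

$$\sigma:=x^2,\qquad\tau:=x^2,\qquad W:=\frac{1+z}{2+\sigma},\qquad u:=|W|^2.$$

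Take a line $0$–$1$–$2$ with $z_1=\sigma z$, $z_2=z$, $s_1=z(W-u)/\sigma$ and $s_2=0$. Attach the star to bus 2, with $b=\mathbf i$. Set $\overline v_2=u$, all other upper bounds to 2, and all lower bounds to $1-\mu$.

As $x\to0$, we have $u=1+O(x^2)$, $\overline S_2=O(x^2)$ and $\sigma\overline S_1=\mathbf ix/2+O(x^2)$. Hence

$$\eta_p=O(x^2),\qquad\eta_q=\frac{x}{1-\mu}+O(x^2),\qquad\Theta=\frac1{1-\mu}+O(x),$$

where the last step uses $\kappa=x/r$ and $\rho=r/x$. Also $\Delta_j=O(x^2)$ for every line, and the tree has depth three. So for small $x$ we have $\Theta<1+\varepsilon$, and no lower bound binds at any feasible point.

Use voltage phasors with $V_0=1$, and let $P_0$ be the real power leaving the substation. Ohm's law and the power balance at bus 1 give

$$\sigma P_0=r-z\cdot V_1,\qquad W-u=V_1-v_1-\sigma(v_1-V_1V_2^*).$$

Subtract the real part of the second equation from the first, and complete the square in $V_1$. The loss is $P_0-\sum_jp_j$, and all $p_j$ are fixed. The result is

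$$\sum_jr_j\ell_j=L_0+\Big(\frac1\sigma+\frac12\Big)|V_1-W|^2+\frac12|V_1-V_2|^2+\frac12(u-v_2),\tag{20}$$

where $L_0:=r|1-W|^2/\sigma+r\tau^2/u$ is rational.

Since $v_2\le u$, the loss is at most $L_0$ only if $V_1=V_2=W$. The hub then has squared voltage $u$ and the star draws no power, so Lemma 6 gives a partition. Conversely, a partition together with $V_1=V_2=W$ gives a feasible point with loss $L_0$.

*(c)* Fix $z$. Take one line $0$–$1$ with impedance $z$ and $s_1=0$, and attach the star to bus 1 with $b=1$ and $u=1$. Set $\overline v_1=1$, the other upper bounds to 2, and the lower bounds to $1/2$. For small $\tau$, we have $|\eta|<\varepsilon$ and no lower bound can bind.

Here $(1+\kappa^2)^{-1}=r^2$ and $\sum_jq_j=-x\tau^2$. The power leaving the substation is

$$S_0=S_1+z\ell_1=\sum_js_j+\frac zr\sum_jr_j\ell_j.$$

By (2), $2z\cdot S_0=1-v_1+\ell_1$. The objective is therefore

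$$\sum_jr_j\ell_j+r^2\sum_jp_j=rx^2\tau^2+\frac r2(1-v_1+\ell_1).$$

At a feasible point, it is at most $rx^2\tau^2$ exactly when $v_1=1$ and $\ell_1=0$. By Lemma 6, this is achievable if and only if a partition exists.

For the last assertion, take $a_1=a_2=1/2$ in any of the three constructions. The points with $t=(\tau,-\tau)$ and $t=(-\tau,\tau)$ are both optimal. Their midpoint has $t_k=d_k=0$, which violates (19) and hence (3). $\square$

## REFERENCES

[1] M. E. Baran and F. F. Wu, "Optimal capacitor placement on radial distribution systems," *IEEE Trans. Power Delivery*, vol. 4, no. 1, pp. 725–734, 1989.

[2] R. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Systems*, vol. 21, no. 3, pp. 1458–1459, 2006.

[3] M. Farivar, C. R. Clarke, S. H. Low, and K. M. Chandy, "Inverter VAR control for distribution systems with renewables," in *Proc. IEEE SmartGridComm*, 2011.

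[4] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control of Network Systems*, vol. 1, no. 2, pp. 177–189, 2014.

[5] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification (Parts I, II)," *IEEE Trans. Power Systems*, vol. 28, no. 3, 2013.

[6] J. Lavaei, D. Tse, and B. Zhang, "Geometry of power flows and optimization in distribution networks," *IEEE Trans. Power Systems*, vol. 29, no. 2, pp. 572–583, 2014.

[7] L. Gan, N. Li, U. Topcu, and S. Low, "Branch flow model for radial networks: Convex relaxation," manuscript, California Institute of Technology.

[8] K. Christakou, D.-C. Tomozei, J.-Y. Le Boudec, and M. Paolone, "AC OPF in radial distribution networks, Parts I, II," arXiv:1503.06809, 2015.

[9] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Automatic Control*, vol. 60, no. 1, pp. 72–87, 2015.

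[10] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of the optimal power flow in radial distribution networks including transverse components," *IEEE Trans. Automatic Control*, vol. 63, no. 3, 2018.

[11] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

[12] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[13] C. Coffrin, H. L. Hijazi, and P. Van Hentenryck, "Strengthening convex relaxations with bound tightening for power network optimization," in *Proc. Principles and Practice of Constraint Programming*, 2015.

[14] C. Chen, A. Atamtürk, and S. S. Oren, "Bound tightening for the alternating current optimal power flow problem," *IEEE Trans. Power Systems*, vol. 31, no. 5, 2016.

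[15] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Systems*, vol. 31, no. 1, 2016.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
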